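\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\lR}{\mathbb{R}}
\newcommand{\lE}{\mathbb{E}}
\newcommand{\lP}{\mathbb{P}}
\newcommand{\lG}{\mathbb{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Hk}{\mathcal{H}_{k}}
\newcommand{\Kc}{\mathcal{K}_{\mathrm{c}}}
\newcommand{\ee}{\varepsilon}
\newcommand{\prob}{\mathrm{Pr}}
\newcommand{\one}{\mathrm{I}}
\newcommand{\dB}{d_{\mathrm{W}_{\infty}}}
\newcommand{\xib}{\hat{\xi}^{*}_{n,\alpha}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Bdd}{Bdd}
\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{On the Confidence Band for the Persistence Weighted Kernel:\\ A Proof without Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

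\begin{document}
\maketitle

\begin{abstract}
The persistence weighted kernel turns a random persistence diagram into a random function on the plane.
Kusano used empirical process theory to obtain a bootstrap confidence band for the expectation of this function with asymptotically exact coverage.
In this paper, we prove that theorem from the inequalities of Jensen, Markov and Cauchy--Schwarz.
The proof uses no entropy bound, no Gaussian process and no central limit theorem, even on the real line.
Its key step is to add one observation to the sample and estimate the change of a convex function in two ways.
The result holds for every index set and every level, and we identify the one degenerate case in which the original statement needs a correction.
\end{abstract}

\section{Introduction}
In {\em topological data analysis}, the shape of a data set is recorded in a {\em persistence diagram}, a multiset of points in the plane.
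To average diagrams, one first maps them into a vector space.
The {\em persistence weighted kernel} ({\em PWK}) of Kusano, Fukumizu and Hiraoka \cite{KFH18} uses a kernel $k$ and a weight $w$ to send a diagram $D$ to the function $V^{k,w}(D)=\sum_{x \in D}w(x)k(\cdot,x)$, which lies in the reproducing kernel Hilbert space (RKHS) of $k$.

Given independent copies $D_{1},\ldots,D_{n}$ of a random diagram $D$, one wants to know how far their mean PWK vector is from its expectation.
Kusano \cite[Theorem 4.8]{Ku18} answers this with a uniform confidence band on a region $A \subset \lR^{2}$.
If $\xib$ is the bootstrap quantile of the normalized maximal error, then
\begin{equation}
\label{eq:intro}
\lim_{n \to \infty}\prob\Bigl( \sup_{z \in A}\Bigl| \frac{1}{n}\sum_{i=1}^{n}V^{k,w}(D_{i})(z)-\lE[V^{k,w}(D)](z) \Bigr| \leq \frac{\xib}{\sqrt{n}} \Bigr)=1-\alpha .
\end{equation}
Most of the theory in \cite{Ku18} is devoted to this statement, and we take it as the main theorem of that paper.

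\subsection*{Contributions}
(1) We give an elementary and self-contained proof of Equation \eqref{eq:intro} (Theorem \ref{thm:band}).
The usual proof shows that the maximal error has a limit law, that its bootstrap version has the same limit law, and that this law has no atom.
We never form the limit.
A coupling shows that the two errors are close in distribution, and a short convexity argument (Proposition \ref{prop:jensen}) shows that the true error is unlikely to fall in any given short interval.

(2) We allow every nonempty $A \subset \lR^{2}$ and every $\alpha \in (0,1)$, whereas \cite{Ku18} treats bounded $A$ and almost all $\alpha$.\footnote{The set $A$ is called a bounded dense subset in \cite{Ku18}. The proof there uses that $A$ is bounded and that its rational points are dense in $A$. We need neither property.}
One exception has to be made.
If $V^{k,w}(D)(z)$ is almost surely constant for each $z \in A$, for instance if $D$ is deterministic, then the coverage is $1$ and Equation \eqref{eq:intro} is false.
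This case is not excluded in \cite{Ku18}.
We show that it is the only exception.

(3) For completeness, we also prove the strong law of large numbers, the central limit theorem and the stability theorem of \cite{Ku18}.
These arguments are standard, we claim no novelty for them, and the proof of the main theorem does not use them.

\subsection*{Related work}
The proof in \cite{Ku18} follows the method of \cite{CFLRSW13} for persistence landscapes, which is extended to other functional summaries in \cite{BCCF18}.
It combines a covering number estimate, the uniform entropy Donsker theorem, and the bootstrap theorem of Gin\'e and Zinn \cite{GZ90}.
Its last step requires the supremum of the limiting Gaussian process to have a continuous distribution function.
This is not verified in \cite{Ku18}, and is usually obtained from results such as \cite{Ts75}.
One can avoid the entropy estimate by using limit theory in a Hilbert space; see \cite{PR94} for the bootstrap and \cite{BMMV26} for a recent treatment of embedded diagrams.
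That is the simplest earlier route we know.
It still needs an infinite-dimensional central limit theorem, its bootstrap version, and the continuity of the limit law.
Our proof neither cites nor reproves any of the three.

Several of our ingredients are known.
The coupling in Proposition \ref{prop:coupling} is the Mallows metric argument of Bickel and Freedman \cite{BF81}.
That the bootstrap can be justified without a limit law is pointed out in \cite{AS20,RKP20}; see also \cite{DZ20} for bootstrap theory beyond Gaussian approximation.
The removal of indices with little variation in Proposition \ref{prop:spread} is in the spirit of \cite{LLM20}.

Proposition \ref{prop:jensen} is a concentration function bound of Kolmogorov--Rogozin type \cite{Ro61}, and its proof is akin to the concentration inequalities of Stein's method \cite{HC78}.
The closest result we know is due to Chernozhukov, Chetverikov, Kato and Koike \cite[Lemma 1 and Appendix C.1]{CCKK26}, who also derive anti-concentration for maxima of bounded sums from convexity.
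They work along the edges of the discrete cube, pass to general sums by symmetrization, and control the resulting random conditional variances.
We use instead the fact that means of i.i.d.\ samples decrease in convex order \cite{MP65}, which makes these steps unnecessary in our setting.

\subsection*{Organization}
Section \ref{sec:pre} fixes notation and records two elementary facts.
Section \ref{sec:band} proves the main theorem.
Sections \ref{sec:limit} and \ref{sec:stab} treat the limit theorems and stability.

\section{Preliminaries}
\label{sec:pre}

\subsection{Persistence Diagram}
A persistence diagram is a countable multiset in $\{(b,d) \in \lR^{2} \mid b \leq d\}$.
Write $\Delta$ for the diagonal, counted with infinite multiplicity.
The {\em bottleneck distance} is
\[
\dB(D,E)=\inf_{\gamma}\sup_{x \in D \cup \Delta}\norm{x-\gamma(x)}_{\infty},
\]
where $\gamma$ runs over the bijections of multisets $D \cup \Delta \to E \cup \Delta$.
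We identify diagrams at distance zero and fix a set $\cD$ of diagrams at finite distance from $\Delta$, with its Borel $\sigma$-algebra.

\subsection{Persistence Weighted Kernel}
We keep the setting of \cite{Ku18}.
For a positive definite kernel $k$ on $\lR^{2}$, let $(\Hk,\norm{\cdot})$ be its RKHS, so that $h(z)=\langle h,k(\cdot,z)\rangle$ for $h \in \Hk$.
The class $\Kc$ consists of the measurable kernels for which there are positive constants with
\[
\abs{k(x,y)} \leq \Bdd(k), \qquad \norm{k(\cdot,x)-k(\cdot,y)} \leq \Lip(k)\norm{x-y}_{\infty} \qquad (x,y \in \lR^{2}).
\]
For $k \in \Kc$, every $h \in \Hk$ is continuous.
Moreover, $\Hk$ is separable, since the functions $k(\cdot,x)$ with rational $x$ span a dense subspace.

A {\em weight function} for $\cD$ is a function $w:\lR^{2} \to \lR$ which vanishes on $\Delta$ and satisfies $\sum_{x \in D}\abs{w(x)} \leq \Bdd(w;\cD)$ for all $D \in \cD$ and some constant $\Bdd(w;\cD)>0$.
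The series defining the {\em PWK vector}
\[
V^{k,w}(D):=\sum_{x \in D}w(x)k(\cdot,x)
\]
then converges absolutely in $\Hk$, and its norm is at most $\sqrt{\Bdd(k)}\Bdd(w;\cD)$.
It is a standing assumption in \cite[Section 3.3]{Ku18} that $V^{k,w}:\cD \to \Hk$ is continuous.
We assume only that it is Borel measurable.

\subsection{Probability in the RKHS}
\label{subsec:prob}
Fix $k \in \Kc$, a weight function $w$, and a Borel probability measure $P$ on $\cD$.
Let $D,D_{1},D_{2},\ldots$ be independent with law $P$, and put
\[
X:=V^{k,w}(D)-\lE[V^{k,w}(D)], \quad X_{i}:=V^{k,w}(D_{i})-\lE[V^{k,w}(D)], \quad S_{n}:=\frac{1}{\sqrt{n}}\sum_{i=1}^{n}X_{i}.
\]
Let $\mu$ be the law of $X$ and $\mu_{n}$ the empirical distribution of $X_{1},\ldots,X_{n}$.
For $B \subset \lR^{2}$, put $\norm{h}_{B}:=\sup_{z \in B}\abs{h(z)}$, with $\norm{h}_{\emptyset}:=0$.

The theorems of Sections \ref{sec:band} and \ref{sec:limit} are unchanged when $k$ and $w$ are multiplied by positive constants.
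Until the end of Section \ref{sec:limit}, we therefore take $\Bdd(k)=1$ and $\Bdd(w;\cD)=1/2$.
Then
\[
\norm{X} \leq 1, \qquad \norm{h}_{B} \leq \norm{h} \quad (h \in \Hk).
\]
In particular, $\norm{\cdot}_{B}$ is a continuous seminorm, so all suprema over $B$ below are measurable.

If $Z_{1},\ldots,Z_{n}$ are bounded and i.i.d.\ in $\Hk$ or in $\lR$, then
\begin{equation}
\label{eq:var}
\lE\Bigl\| \frac{1}{\sqrt{n}}\sum_{i=1}^{n}(Z_{i}-\lE Z_{i}) \Bigr\| \leq (\lE\norm{Z_{1}}^{2})^{1/2}.
\end{equation}
Indeed, the cross terms in the squared norm have mean zero, so the second moment is $\lE\norm{Z_{1}}^{2}-\norm{\lE Z_{1}}^{2}$.
The only other fact we need is approximation by a simple function.

\begin{proposition}
\label{prop:simple}
For every $\delta>0$, there is a Borel partition $C_{1},\ldots,C_{m}$ of $\Hk$ with $p_{j}:=\mu(C_{j})>0$ such that the map $q$ equal to $y_{j}:=\lE[X \mid X \in C_{j}]$ on $C_{j}$ satisfies $\lE\norm{X-q(X)}^{2} \leq \delta^{2}$.
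\end{proposition}

\begin{proof}
Take a dense sequence in $\Hk$, and send each point to the nearest of the first $N$ terms, breaking ties by the least index.
By dominated convergence, the mean squared error is at most $\delta^{2}$ for large $N$.
Merge the null fibers of this map into a fiber of positive measure.
Replacing the value on each cell by the mean of that cell can only lower the error.
\end{proof}

Note that $\norm{y_{j}} \leq 1$.
Writing $\lG_{n}f:=n^{-1/2}\sum_{i=1}^{n}(f(X_{i})-\lE f(X))$ and using Equation \eqref{eq:var}, we get
\begin{equation}
\label{eq:split}
\lG_{n}q=\sum_{j=1}^{m}(\lG_{n}\one_{C_{j}})\,y_{j}, \qquad \lE\abs{\lG_{n}\one_{C_{j}}} \leq 1, \qquad \lE\norm{S_{n}-\lG_{n}q} \leq \delta,
\end{equation}
where $\one_{C}$ is the indicator function of $C$.

\section{Confidence interval}
\label{sec:band}
Fix a nonempty set $A \subset \lR^{2}$.
Resampling the diagrams with replacement amounts to drawing $X^{*}_{1},\ldots,X^{*}_{n}$ independently from $\mu_{n}$.
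The normalized maximal error and its bootstrap version are
\[
T_{n}:=\norm{S_{n}}_{A}, \qquad T^{*}_{n}:=\Bigl\| \frac{1}{\sqrt{n}}\sum_{i=1}^{n}(X^{*}_{i}-\overline{X}_{n}) \Bigr\|_{A}, \qquad \mbox{where } \overline{X}_{n}:=\frac{1}{n}\sum_{i=1}^{n}X_{i}.
\]
The unknown expectation cancels in $T^{*}_{n}$.
Let $F_{n}$ be the distribution function of $T_{n}$, and let $F^{*}_{n}$ be that of $T^{*}_{n}$ given the data.
The bootstrap quantile is
\[
\xib:=\inf\{t \mid F^{*}_{n}(t) \geq 1-\alpha\},
\]
and the event in Equation \eqref{eq:intro} is $\{T_{n} \leq \xib\}$.
We will control its probability by
\[
\rho_{n}:=\int_{\lR}\abs{F_{n}(t)-F^{*}_{n}(t)}dt \qquad \mbox{and} \qquad \kappa_{n}(\ee):=\sup_{t \in \lR}\prob(\abs{T_{n}-t} \leq \ee).
\]
Since $F^{*}_{n}(t)$ is an average of $n^{n}$ indicators, each jointly measurable in $t$ and the data, $\xib$ and $\rho_{n}$ are random variables.

\subsection{Coupling with the bootstrap}

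\begin{proposition}
\label{prop:coupling}
We have $\lE\rho_{n} \to 0$ as $n \to \infty$.
\end{proposition}

\begin{proof}
Fix $\delta>0$, take $q$ from Proposition \ref{prop:simple}, and hold the data fixed.
There is a pair $(Z,Z')$ with marginals $\mu$ and $\mu_{n}$ whose entries lie in different cells with probability at most $\tau_{n}:=\sum_{j}\abs{p_{j}-\mu_{n}(C_{j})}$.
To construct it, first choose a pair of cells, giving mass $\min\{p_{j},\mu_{n}(C_{j})\}$ to $(C_{j},C_{j})$ and placing the remaining mass so that the marginals are correct.
Then draw $Z$ and $Z'$ from $\mu$ and $\mu_{n}$ conditioned on the chosen cells.

Take $n$ independent copies of $(Z,Z')$, and let $T$ and $T'$ be the seminorms $\norm{\cdot}_{A}$ of the two centered, normalized sums.
Their distribution functions are $F_{n}$ and $F^{*}_{n}$.
By Equation \eqref{eq:var} for $Z-Z'$, and then the triangle inequality in $L^{2}$ through $q(Z)$ and $q(Z')$,
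\begin{align*}
\rho_{n} &\leq \lE\int_{\lR}\abs{\one_{\{T \leq t\}}-\one_{\{T' \leq t\}}}dt=\lE\abs{T-T'} \leq (\lE\norm{Z-Z'}^{2})^{1/2} \\
&\leq \delta+2\sqrt{\tau_{n}}+\Bigl( \frac{1}{n}\sum_{i=1}^{n}\norm{X_{i}-q(X_{i})}^{2} \Bigr)^{1/2}.
\end{align*}
Now average over the data.
Equation \eqref{eq:split} gives $\lE\tau_{n} \leq m/\sqrt{n}$, so $\lE\rho_{n} \leq 2\delta+2\sqrt{m}\,n^{-1/4}$ by Jensen's inequality.
Let $n \to \infty$ and then $\delta \to 0$.
\end{proof}

\subsection{Adding one observation}
The next proposition is the step that replaces the Gaussian limit.
We write $u_{+}:=\max\{u,0\}$.

\begin{proposition}
\label{prop:jensen}
Let $\eta>0$, and let $B \subset \lR^{2}$ be a nonempty set such that $\lE\abs{X(z)} \geq 4\eta$ for all $z \in B$.
Then, for all $n \geq 1$, $t \in \lR$ and $\ee>0$,
\[
\prob\bigl( \abs{\norm{S_{n}}_{B}-t} \leq \ee \bigr) \leq \frac{\ee}{\eta^{2}}+\frac{1}{\eta\sqrt{n}}.
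\]
\end{proposition}

\begin{proof}
Let $W:=X_{1}+\cdots+X_{n}$.
Fix $s \in \lR$ and put
\[
\psi(h):=(\norm{h}_{B}-s)_{+}, \qquad g(h):=\lE\psi(h+X)-\psi(h) \qquad (h \in \Hk).
\]
The function $\psi$ is convex and $1$-Lipschitz, and $g \geq 0$ by Jensen's inequality.

First, $g(W)$ is small on average.
The vector $W+X_{n+1}$ is the mean of the $n+1$ vectors $(1+\frac{1}{n})(W+X_{n+1}-X_{i})$, $1 \leq i \leq n+1$, and each of these has the law of $W+W/n$.
Convexity and Equation \eqref{eq:var} give
\begin{equation}
\label{eq:upper}
\lE g(W)=\lE\psi(W+X_{n+1})-\lE\psi(W) \leq \lE\psi(W+W/n)-\lE\psi(W) \leq \frac{\lE\norm{W}}{n} \leq \frac{1}{\sqrt{n}}.
\end{equation}

Second, $g(h)$ is large when $\norm{h}_{B}$ is near $s$.
For $z \in B$, choose a sign $\sigma$ with $\sigma h(z)=\abs{h(z)}$.
Then
\[
\psi(h+X) \geq (\abs{h(z)}-s+\sigma X(z))_{+} \geq (\sigma X(z))_{+}-(s-\abs{h(z)})_{+}.
\]
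As $X(z)$ is centered, $\lE(\sigma X(z))_{+}=\frac{1}{2}\lE\abs{X(z)} \geq 2\eta$.
Take expectations, take the supremum over $z \in B$, and subtract $\psi(h)$.
This gives
\begin{equation}
\label{eq:lower}
g(h) \geq 2\eta-\abs{\norm{h}_{B}-s}.
\end{equation}

By Equations \eqref{eq:upper} and \eqref{eq:lower} and Markov's inequality,
\[
\prob\bigl( \abs{\norm{W}_{B}-s} \leq \eta \bigr) \leq \prob(g(W) \geq \eta) \leq \frac{1}{\eta\sqrt{n}}.
\]
This holds for every $s$.
An interval of length $2\ee\sqrt{n}$ is covered by at most $\ee\sqrt{n}/\eta+1$ closed intervals of length $2\eta$, and the claim follows.
\end{proof}

The set $A$ may contain points at which $\lE\abs{X(z)}$ is arbitrarily small.
We now check that such points rarely affect the supremum.

\begin{proposition}
\label{prop:spread}
If $\lE\abs{X(z_{0})}>0$ for some $z_{0} \in A$, then $\lim_{\ee \downarrow 0}\limsup_{n \to \infty}\kappa_{n}(\ee)=0$.
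\end{proposition}

\begin{proof}
Put $\eta_{0}:=\lE\abs{X(z_{0})}/4$.
Fix $\delta>0$, take $q$ from Proposition \ref{prop:simple}, and choose $\eta \in (0,\eta_{0}]$ with $\sum_{j}4\eta/p_{j} \leq \delta$.
The set $B:=\{z \in A \mid \lE\abs{X(z)} \geq 4\eta\}$ contains $z_{0}$.
For $z \in A \setminus B$, we have $\abs{y_{j}(z)} \leq \lE\abs{X(z)}/p_{j} \leq 4\eta/p_{j}$.
Hence Equation \eqref{eq:split} gives
\[
\lE\norm{S_{n}}_{A \setminus B} \leq \delta+\sum_{j=1}^{m}\norm{y_{j}}_{A \setminus B} \leq 2\delta.
\]
If $T_{n} \neq \norm{S_{n}}_{B}$, then $\norm{S_{n}}_{A \setminus B}>\abs{S_{n}(z_{0})}$, so either $\norm{S_{n}}_{A \setminus B}>\sqrt{\delta}$ or $\abs{S_{n}(z_{0})} \leq \sqrt{\delta}$.
Applying Proposition \ref{prop:jensen} to $B$, Markov's inequality to the first alternative, and Proposition \ref{prop:jensen} with the set $\{z_{0}\}$ to the second, we obtain
\[
\kappa_{n}(\ee) \leq \Bigl( \frac{\ee}{\eta^{2}}+\frac{1}{\eta\sqrt{n}} \Bigr)+2\sqrt{\delta}+\Bigl( \frac{\sqrt{\delta}}{\eta_{0}^{2}}+\frac{1}{\eta_{0}\sqrt{n}} \Bigr).
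\]
Let $n \to \infty$, then $\ee \to 0$, and then $\delta \to 0$.
\end{proof}

\subsection{Uniform confidence band}
We state the result in the notation of \cite{Ku18}.
Put $f^{k,w}_{z}(D):=V^{k,w}(D)(z)$, and let $Pf^{k,w}_{z}$ and $\lP_{n}f^{k,w}_{z}$ be its expectation and its sample mean.
Evaluation at $z$ is continuous and linear on $\Hk$, so $S_{n}(z)=\sqrt{n}(\lP_{n}f^{k,w}_{z}-Pf^{k,w}_{z})$.

\begin{theorem}[cf.\ Theorem 4.8 in \cite{Ku18}]
\label{thm:band}
Let $k \in \Kc$, let $w$ be a weight function for $\cD$, let $D_{1},D_{2},\ldots$ be i.i.d.\ with Borel law $P$ on $\cD$, and let $A \subset \lR^{2}$ be nonempty.
If $f^{k,w}_{z}$ is not $P$-almost surely constant for at least one $z \in A$, then for every $\alpha \in (0,1)$,
\[
\lim_{n \to \infty}\prob\Bigl( Pf^{k,w}_{z} \in \Bigl[ \lP_{n}f^{k,w}_{z}-\frac{\xib}{\sqrt{n}},\ \lP_{n}f^{k,w}_{z}+\frac{\xib}{\sqrt{n}} \Bigr] \mbox{ for all } z \in A \Bigr)=1-\alpha.
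\]
Otherwise, this probability equals $1$ for all $n$ and $\alpha$.
\end{theorem}

\begin{proof}
The probability in question is $\prob(T_{n} \leq \xib)$.
Put $\beta:=1-\alpha$, let $0<\ee<\min\{\alpha,\beta\}$, and define the nonrandom numbers
\[
a:=\inf\{t \mid F_{n}(t) \geq \beta-\ee\}, \qquad b:=\inf\{t \mid F_{n}(t) \geq \beta+\ee\}.
\]
If $\xib<a-\ee$, then $F^{*}_{n} \geq \beta$ and $F_{n}<\beta-\ee$ on $[a-\ee,a)$.
If $\xib>b+\ee$, then $F^{*}_{n}<\beta$ and $F_{n} \geq \beta+\ee$ on $[b,b+\ee]$.
In both cases $\rho_{n} \geq \ee^{2}$.
Thus $a-\ee \leq \xib \leq b+\ee$ outside an event of probability at most $\ee^{-2}\lE\rho_{n}$.
Moreover, since $\prob(T_{n} \leq a) \geq \beta-\ee$ and $\prob(T_{n}<b) \leq \beta+\ee$,
\[
\prob(T_{n} \leq a-\ee) \geq \beta-\ee-\kappa_{n}(\ee), \qquad \prob(T_{n} \leq b+\ee) \leq \beta+\ee+\kappa_{n}(\ee).
\]
It follows that
\[
\bigl| \prob(T_{n} \leq \xib)-\beta \bigr| \leq \ee+\kappa_{n}(\ee)+\ee^{-2}\lE\rho_{n}.
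\]
Let $n \to \infty$ and then $\ee \to 0$.
Propositions \ref{prop:coupling} and \ref{prop:spread} give the first assertion.

In the remaining case, $X$ vanishes almost surely on a countable dense subset of $A$, and hence on $A$ by continuity.
So $T_{n}=0 \leq \xib$ almost surely.
\end{proof}

\section{Limit theorems}
\label{sec:limit}
Proposition \ref{prop:simple} also reduces the limit theorems of \cite{Ku18} to the classical strong law and central limit theorem for bounded i.i.d.\ vectors in $\lR^{d}$.
This is the standard reduction; see \cite{LT91}.
We work in the setting of Section \ref{subsec:prob}.

\begin{theorem}[Theorem 3.3 in \cite{Ku18}]
Almost surely, $n^{-1}\sum_{i=1}^{n}V^{k,w}(D_{i}) \to \lE[V^{k,w}(D)]$ in $\Hk$.
\end{theorem}

\begin{proof}
Take $q$ from Proposition \ref{prop:simple}.
Since $\sum_{j}p_{j}y_{j}=0$ and $\norm{y_{j}} \leq 1$,
\[
\norm{\overline{X}_{n}} \leq \sum_{j=1}^{m}\abs{\mu_{n}(C_{j})-p_{j}}+\frac{1}{n}\sum_{i=1}^{n}\norm{X_{i}-q(X_{i})}.
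\]
By the scalar strong law, the right side converges almost surely to a number at most $\delta$.
Let $\delta \to 0$ along a sequence.
\end{proof}

\begin{theorem}[Theorem 3.4 in \cite{Ku18}]
There is a centered Gaussian element $G$ of $\Hk$ with the covariance of $V^{k,w}(D)$ such that $\lE\varphi(S_{n}) \to \lE\varphi(G)$ for every $1$-Lipschitz function $\varphi:\Hk \to \lR$.
\end{theorem}

\begin{proof}
Let $(\phi_{i})$ be an orthonormal basis of the mean-zero subspace of the separable space $L^{2}(\mu)$, and let $(\zeta_{i})$ be independent standard normal variables.
For a Borel map $f:\Hk \to \Hk$ with $f(X)$ bounded, Parseval's identity in each coordinate gives $\sum_{i}\norm{\lE[\phi_{i}(X)f(X)]}^{2} \leq \lE\norm{f(X)}^{2}$.
Hence
\[
\lG f:=\sum_{i}\zeta_{i}\,\lE[\phi_{i}(X)f(X)]
\]
converges in mean square, is linear in $f$, and satisfies $\lE\norm{\lG f}^{2} \leq \lE\norm{f(X)}^{2}$.
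By Parseval's identity again, $\langle \lG f,h\rangle$ is centered normal with the variance of $\langle f(X),h\rangle$ for each $h \in \Hk$.

Put $G:=\lG(\mathrm{id})$ and take $q$ from Proposition \ref{prop:simple}.
By the central limit theorem in the span of $y_{1},\ldots,y_{m}$, the vectors $\lG_{n}q$ converge in distribution to $\lG q$.
Their second moments are bounded, so $\lE\varphi(\lG_{n}q) \to \lE\varphi(\lG q)$.
Both $\lE\norm{S_{n}-\lG_{n}q}$ and $\lE\norm{G-\lG q}$ are at most $\delta$.
Thus $\limsup_{n}\abs{\lE\varphi(S_{n})-\lE\varphi(G)} \leq 2\delta$ for every $\delta>0$.
\end{proof}

\section{Stability of the expectation}
\label{sec:stab}
We now drop the normalization of $k$ and $w$.
As in \cite{Ku18}, a weight function belongs to $\mathcal{W}_{\infty}(\cD)$ if there is a constant $L_{\infty}(w;\cD)$ such that
\[
\sum_{x \in D \cup \Delta}\abs{w(x)-w(\gamma(x))} \leq L_{\infty}(w;\cD)\sup_{x \in D \cup \Delta}\norm{x-\gamma(x)}_{\infty}
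\]
for all $D,E \in \cD$ and all bijections $\gamma:D \cup \Delta \to E \cup \Delta$.
Let $W_{p}[\dB](P,Q)$ be the infimum of $(\lE[\dB(D,E)^{p}])^{1/p}$ over couplings $(D,E)$ of $P$ and $Q$.
The proof below is that of \cite{KFH18,Ku18}, which is already elementary.

\begin{theorem}[Theorem 5.5 in \cite{Ku18}]
Let $k \in \Kc$, $w \in \mathcal{W}_{\infty}(\cD)$, and $L:=\Lip(k)\Bdd(w;\cD)+\sqrt{\Bdd(k)}L_{\infty}(w;\cD)$.
For Radon probability measures $P,Q$ on $\cD$ and $1 \leq p<\infty$,
\[
\norm{\lE_{D \sim P}[V^{k,w}(D)]-\lE_{E \sim Q}[V^{k,w}(E)]} \leq L\,W_{p}[\dB](P,Q).
\]
\end{theorem}

\begin{proof}
For any bijection $\gamma$, the difference $V^{k,w}(D)-V^{k,w}(E)$ is the absolutely convergent sum
\[
\sum_{x \in D \cup \Delta}w(x)\bigl( k(\cdot,x)-k(\cdot,\gamma(x)) \bigr)+\sum_{x \in D \cup \Delta}\bigl( w(x)-w(\gamma(x)) \bigr)k(\cdot,\gamma(x)).
\]
Its norm is at most $L\sup_{x}\norm{x-\gamma(x)}_{\infty}$, and hence at most $L\,\dB(D,E)$.
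For any coupling, the left side of the theorem is therefore at most $L\,\lE[\dB(D,E)] \leq L(\lE[\dB(D,E)^{p}])^{1/p}$.
Take the infimum over couplings.
\end{proof}

\section{Conclusion}
The exact asymptotic coverage of the bootstrap band for the PWK vector follows from a coupling and from the effect of one extra observation on a convex function.
The proof uses only that the summary of a diagram is a bounded random element of a separable RKHS with a bounded kernel and continuous elements.
It therefore applies unchanged to any other summary with these properties.

\end{document}
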